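# Vanishing Fluctuations of an Asymptotic Total Variation Statistic for Copulas

Claude

*Autonomous unpublished manuscript*

An asymptotic total variation statistic adds up the absolute increments of the empirical copula process over the best $L_n$ disjoint boxes. We ask how much such a statistic fluctuates. For bivariate independence and dyadic boxes, a version that can be computed exactly, we show that the fluctuations vanish: the statistic grows like $\sqrt{L_n}$, and its distance to a deterministic sequence tends to zero. Bootstrap consistency in the bounded Lipschitz distance then says nothing about the level of the test. We also show that, whatever fixed sequence of critical values is used, the test is blind to some alternatives that the Kolmogorov–Smirnov test detects with probability tending to one.

*AMS subject classifications:* Primary 62G10, 60G15; secondary 62G20, 60K35.

*Keywords:* Bootstrap, dyadic partition, empirical copula process, local power, superconcentration.

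## 1. Introduction

Let $\mathbb C_n$ be the empirical copula of $n$ independent bivariate observations with continuous margins and copula $C$. To test $\mathrm H_0: C(u,v)=uv$, put
$$\mathbb Z_n(u,v)=\sqrt n\,\{\mathbb C_n(u,v)-uv\}.$$
Fermanian, Radulović and Wegkamp (2015), henceforth FRW, introduced the asymptotic total variation (ATV) statistic
$$\mathbb T_n=\sup_{B_1,\dots,B_{L_n}}\sum_{k=1}^{L_n}|\mathbb Z_n(B_k)|,\tag{1.1}$$
where the boxes $B_k$ are disjoint and $L_n\to\infty$. For $L_n$ of order $(\log n)^\gamma$, $0<\gamma<1$, they proved that the bootstrap is consistent in the bounded Lipschitz distance. Their theorem also covers any version of (1.1) with a restricted family of boxes. Having no limit law, they recommend adding a fixed margin $\varepsilon$ to the bootstrap critical value.

The bounded Lipschitz distance cannot resolve differences that tend to zero. The value of this guarantee therefore depends on a question that seems not to have been asked: *does an ATV statistic keep fluctuations of order one?*

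Related statistics do. The $L_1$ statistic for independence on a fixed product partition is asymptotically normal with variance $1-2/\pi$ (Gretton and Györfi, 2010). The truncated variation of Brownian motion, a univariate penalized form of (1.1), is asymptotically normal with variance $1/3$ (Łochowski and Miłoś, 2013). For the Gaussian version of (1.1), the Poincaré inequality bounds the variance by one, and we know of no better bound.

We show that the answer is negative when the boxes are dyadic. FRW restrict their boxes to a grid and optimize by random search. The dyadic restriction keeps all aspect ratios available and permits exact optimization, by the dyadic CART recursion of Donoho (1997).

Our result is a case of superconcentration in the sense of Chatterjee (2014). The last step of the proof is the hypercontractive argument of Talagrand (1994) and Benjamini, Kalai and Schramm (2003). The main work is to show that the optimal boxes have no preferred sign and no preferred shape. The first property resembles the rounding effect of Aizenman and Wehr (1990) and Dario, Harel and Peled (2021). Their bound on boundary effects is unavailable for arbitrarily thin boxes, and we argue from symmetry instead. The second property uses a refinement of the recursion $p\mapsto 2p^2$ that Angel et al. (2014) use for random dyadic tilings.

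Section 2 treats the null hypothesis and Section 3 local alternatives. Section 4 describes the mechanism, and Section 5 contains the proofs. The appendices list the results we quote and give the algorithm.

## 2. The Dyadic Total Variation Test

**Notations.** A dyadic box is a product of two intervals of the form $(j2^{-i},(j+1)2^{-i}]\subset(0,1]$. It has *order* $k$ if its area is $2^{-k}$. Fix an integer $J$. A *configuration* is a function $f=\sum_{k=1}^r\pm\mathbf 1_{B_k}$, $r\ge0$, where the $B_k$ are disjoint dyadic boxes of order at most $J$. The least possible $r$ is denoted by $\#f$. With $J=\lfloor\log_2n\rfloor$, the statistic is
$$\mathbb D_n=\max_{\#f\le L_n}\mathbb Z_n(f).$$
This is (1.1) with at most $L_n$ dyadic boxes, each of area at least $1/n$.

Let $W$ be white noise on the unit square. Let $A_1,A_2$ average over the first and second variable, and put $\Pi=(I-A_1)(I-A_2)$. The Gaussian counterparts of $\mathbb Z_n$ and $\mathbb D_n$ are
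$$Z(f)=W(\Pi f),\qquad V=\max_{\#f\le L}Z(f).$$
The letters $c$ and $K$ denote positive universal constants that may change from line to line.

**Assumptions.** We need one condition.

(A) $L_n\to\infty$ and $L_n\le n^{1/5}$.

**Theorem 1.** *If $L$ is sufficiently large and $2^J\ge L^2$, then $c\sqrt L\le \mathbb EV\le K\sqrt L$ and*
$$\operatorname{Var}V\le\frac K{\log\log L}.\tag{2.1}$$
*In the other direction, for every $\varepsilon>0$,*
$$\sup_t\mathbb P\{|V-t|\le\varepsilon\}\le K(\varepsilon\log L+L^{-1}).\tag{2.2}$$

Let $\mu_n$ be $\mathbb EV$ for $L=L_n$ and $J=\lfloor\log_2n\rfloor$.

**Theorem 2.** *Under* (A) *and* $\mathrm H_0$,
$$\mathbb D_n=\mu_n+O_p\big((\log\log L_n)^{-1/2}\big).$$
*Moreover, $\sup_t\mathbb P\{|\mathbb D_n-t|\le\varepsilon_n\}\to0$ whenever $\varepsilon_n\log L_n\to0$.*

Let $\mathbb D_n^*$ be the nonparametric bootstrap version of $\mathbb D_n$, and let $t_n^*$ be its conditional upper $\alpha$-point, $0<\alpha<1$.

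**Corollary 3.** *Let $L_n$ be of order $(\log n)^\gamma$, $0<\gamma<1$. Under $\mathrm H_0$, for every $\varepsilon>0$,*
$$\mathbb P\{\mathbb D_n>t_n^*+\varepsilon\}\to0,\qquad \mathbb P\{\mathbb D_n>t_n^*-\varepsilon\}\to1.$$

**Remark.** Any fixed margin thus drives the size of the test to zero. This does not show that the bootstrap without a margin fails. It shows that bounded Lipschitz consistency cannot justify it, since the point mass at $\mu_n$ is consistent in the same sense.

**Remark.** We do not settle the question for the unrestricted statistic (1.1), for other null copulas, or in higher dimensions. The bounds (2.1) and (2.2) also leave the exact rate open.

## 3. Local alternatives

Under $\mathrm H_0$ the statistic is distribution-free, so exact critical values can be simulated. They are of order $\sqrt{L_n}$. A fixed alternative differs from independence on some dyadic box, which makes $\mathbb D_n$ of order $\sqrt n$. Hence the test is consistent. It does not, however, attain the parametric rate.

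**Theorem 4.** *There is a universal $a>0$ with the following property. Assume* (A), *and let $\mathbb P_n$ refer to sampling from a copula with density $1+n^{-1/2}h_n$, where $\|h_n\|_\infty\le L_n^a$. Then*
$$\sup_t\big|\mathbb P_n\{\mathbb D_n>t\}-\mathbb P_{\mathrm H_0}\{\mathbb D_n>t\}\big|\to0.$$

**Example.** Take the Farlie–Gumbel–Morgenstern alternatives $h_n=L_n^a(1-2u)(1-2v)$. By (5.9) below, the Kolmogorov–Smirnov test has power tending to one. For $\mathbb D_n$ with any deterministic critical values, power minus size tends to zero.

## 4. Heuristics

This section is not used in the proofs.

A family of disjoint dyadic boxes can be separated by successive bisections. Follow the bisections of the optimal family towards a given point. Each one doubles or halves the aspect ratio. White noise is invariant under $(x,y)\mapsto(2x,y/2)$, so once the global constraints are removed, neither move is favored.

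The logarithm of the aspect ratio should therefore behave like a random walk with about $\log L$ steps. No particular box is then likely to be selected, and hypercontractivity turns this into a small variance.

The difficulty is that the bisections are chosen by the noise. They are dependent, and they could conceivably steer the walk back to a preferred shape. Proposition 8 excludes this.

## 5. Proofs

Throughout, $L$ is large, $2^J\ge L^2$, and $N=\lfloor\log_2L\rfloor$. We write $|Q|$ for area, and $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ for the norm and inner product of $L^2$. Put
$$M=\lceil N^{1/8}\rceil,\qquad k_1=N-\lfloor N/8\rfloor,\qquad k_2=N-M,\qquad k_3=N+M.$$

The dyadic boxes of order $k$ cover the square $k+1$ times. So for any random family $\mathcal P$ of them, and any random variables $X_Q\ge0$,
$$\mathbb E\sum_{Q\in\mathcal P}|Q|X_Q\le(k+1)\max_Q\mathbb EX_Q.\tag{5.1}$$
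The same bound holds inside a given box, with relative areas and relative orders.

### 5.1. Proof of preliminary results

We first replace the limit on the number of boxes by a price $\lambda$, with $\lambda^2\ge2^{-J}$. For a dyadic box $Q$, define
$$\Phi(Q)=\Phi_\lambda(Q)=\max\{W(f)-\lambda\#f:\ f\text{ a configuration supported in }Q\}.$$
The maximizer $f_Q$ is almost surely unique. The Poincaré inequality gives $\operatorname{Var}\Phi(Q)\le|Q|$.

Let $Q_l,Q_r,Q_b,Q_t$ be the left, right, bottom and top halves of $Q$. A dyadic sub-box that crosses the vertical median has full width. One that crosses the horizontal median has full height. Two such boxes meet. Hence any disjoint family other than $\{Q\}$ leaves one median uncrossed, an observation of Lagarias, Spencer and Vinson (2002). For $Q$ of order less than $J$, it follows that
$$\Phi(Q)=\max\{|W(Q)|-\lambda,\ \Phi(Q_l)+\Phi(Q_r),\ \Phi(Q_b)+\Phi(Q_t)\}.\tag{5.2}$$

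Say that $Q$ is *cut vertically* if the second term exceeds the third, and *cut horizontally* if the third exceeds the second. Ties are decided by an independent fair coin attached to $Q$. The two resulting halves are the *children* of $Q$, and iterating defines its *descendants*.

We use four properties of this construction.

- **(S1)** Quantities attached to disjoint boxes are independent.
- **(S2)** Two boxes of equal order are related by an area-preserving map $(x,y)\mapsto(2^ix+x_0,2^{-i}y+y_0)$. This map preserves the law of the whole construction inside them.
- **(S3)** Exchanging the rescaled axes of $Q$ exchanges the two cuts, so each has probability $1/2$.
- **(S4)** Replacing $W$ by $-W$ replaces $f_Q$ by $-f_Q$. Swapping the two halves of a dyadic subinterval of a side of $Q$ preserves the law of $W$ and acts on $f_Q$ by the same swap.

By (S2), $\phi_k=\mathbb E\Phi(Q)$ depends only on the order $k$ of $Q$.

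**Lemma 5.** *For $0\le k\le J$, we have $2^k\phi_k\le K/\lambda$ and $\phi_0\le2^k\phi_k+K2^{k/2}$. If $2^{-k}\ge\lambda^2$, then $2^k\phi_k\ge c/\lambda$. Moreover, $c\sqrt L\le\mathbb EV\le K\sqrt L$.*

*Proof.* The last two terms in (5.2) are nonnegative, with mean $2\phi_{k+1}$ and variance at most $2^{-k}$. Hence
$$2^k\phi_k\le2^{k+1}\phi_{k+1}+2\cdot2^{k/2},\tag{5.3}$$
and summing gives the second claim.

If $|Q|\le\lambda^2$, bound $\Phi(Q)$ by $\sum_{B\subset Q}W(B)^4/\lambda^3$. This gives
$$\mathbb E\Phi(Q)\le3\lambda^{-3}\sum_{j\ge0}(j+1)2^j(2^{-j}|Q|)^2\le12|Q|/\lambda.$$
Together with (5.3), this proves the first claim. For the third, partition $Q$ into dyadic boxes with area in $[\lambda^2,2\lambda^2)$. Each contributes $\mathbb E(|W(B)|-\lambda)_+\ge c\lambda$.

Finally, $Z(f)=\mathbb E[W(f)\mid Z]$, so Jensen's inequality gives $\mathbb EV\le\phi_0+\lambda L$. Take $\lambda=L^{-1/2}$. The lower bound on $\mathbb EV$ follows from a fixed grid of between $L/4$ and $L$ squares. ∎

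From now on, $\lambda$ lies between two universal multiples of $L^{-1/2}$. Its exact value is chosen in Lemma 9, which uses only Lemma 5.

Call a box $Q$ of order $k\le N$ *exceptional* if $\Phi(Q)-|W(Q)|\le\phi_k/2$. Lemma 5 and Chebyshev's inequality give
$$\mathbb P\{Q\text{ is exceptional}\}\le K2^{k-N}.\tag{5.4}$$
If $Q$ is not exceptional, then (5.2) and uniqueness show that $f_Q$ is the sum of the maximizers in its two children.

The next two lemmas show that the signs in $f_Q$ cancel.

**Lemma 6.** *If $Q$ has order $N-r$, $r\ge0$, and $b\in L^2(Q)$ is deterministic, then*
$$\mathbb E\langle f_Q,b\rangle^2\le K2^{-cr}|Q|\,\|b\|^2.$$

*Proof.* **Step 1: constant $b$.** Let $m_Q$ be the average of $f_Q$ over $Q$. Let $\sigma_Q$ be its sign, with $\sigma_Q=\operatorname{sign}W(Q)$ when $m_Q=0$. We abbreviate $m_{Q_l}$ to $m_l$, and so on. We claim that
$$\mathbb P\{\sigma_l=\sigma_r,\ \sigma_b=\sigma_t\}\ge1/8.\tag{5.5}$$

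Let $\omega_{11},\omega_{12},\omega_{21},\omega_{22}$ be the noises in the four quadrants of $Q$, translated to a common box. They are independent and identically distributed. There are $\pm1$-valued kernels $\Gamma,\Gamma'$ such that
$$\sigma_l=\Gamma(\omega_{11},\omega_{12}),\quad \sigma_r=\Gamma(\omega_{21},\omega_{22}),\quad \sigma_b=\Gamma'(\omega_{11},\omega_{21}),\quad \sigma_t=\Gamma'(\omega_{12},\omega_{22}).$$
By (S4) the kernels are symmetric, so they define self-adjoint operators of Hilbert–Schmidt norm one. Also $\Gamma(-\omega,-\omega')=-\Gamma(\omega,\omega')$. Thus $\Gamma$ is unitarily equivalent to $-\Gamma$, its nonzero eigenvalues come in opposite pairs, and $\|\Gamma\|_{\rm op}^2\le1/2$. Therefore
$$|\mathbb E\sigma_l\sigma_r\sigma_b\sigma_t|=|\operatorname{tr}(\Gamma\Gamma'\Gamma\Gamma')|\le\|\Gamma\Gamma'\|_{\rm HS}^2\le1/2.$$
Since $\mathbb E\sigma_l\sigma_r=\mathbb E\sigma_b\sigma_t=0$, the probability in (5.5) equals $(1+\mathbb E\sigma_l\sigma_r\sigma_b\sigma_t)/4$. This proves the claim.

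Put $X=(m_l+m_r)/2$ and $Y=(m_b+m_t)/2$. We show that
$$\mathbb E\max(X^4,Y^4)\le\rho\,\mathbb Em_l^4\tag{5.6}$$
for a universal $\rho<1$. The four averages have a common symmetric law. By homogeneity, assume $\mathbb Em_l^4=1$, and set $\delta=\operatorname{Var}(m_l^2)$. By (S1),
$$\mathbb E\max(X^4,Y^4)=1-\tfrac34\delta-\mathbb E\min(X^4,Y^4).$$
This settles the case $\delta>10^{-3}$. Otherwise, Chebyshev's inequality gives $\mathbb P\{m_l^2<1/2\}<0.005$. By (5.5), with probability at least $1/10$, both pairs agree in sign and all four squares are at least $1/2$. On that event $\min(X^4,Y^4)\ge1/4$, and (5.6) follows.

Unless $Q$ is exceptional, $m_Q$ equals $X$ or $Y$. Hence $\mathbb Em_Q^4\le\rho\,\mathbb Em_l^4+K2^{-r}$. Induction on $r$ gives $\mathbb Em_Q^4\le K2^{-cr}$.

**Step 2: general $b$.** On each side of $Q$, give type $0$ to the constant function, and type $i\ge1$ to the $2^{i-1}$ Haar functions of the $i$th generation. Their normalized products $\psi$ form an orthonormal basis of $L^2(Q)$.

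For two distinct basis functions, some swap in (S4) negates one and fixes the other. So the coefficients of $f_Q$ are uncorrelated. By (S2) and (S4), $\mathbb E\langle f_Q,\psi\rangle^2/|Q|$ depends only on $r$ and the type $(i,j)$ of $\psi$. Call it $e_r(i,j)$. It suffices to bound these numbers uniformly.

Bessel's inequality gives $e_r(i,j)\le\min(1,2^{2-i-j})$, which suffices if $i+j>r/8$.

Now let $i+j\le r/8$. The restrictions of $\psi$ to $Q_l$ and $Q_r$ are multiples of basis functions of type $((i-1)_+,j)$, with squared norms adding to one. The maximizers in these halves are independent and centered. The analogous statements hold for $Q_b$ and $Q_t$. Adding the contributions of the two possible cuts gives
$$e_r(i,j)\le\tfrac12e_{r-1}((i-1)_+,j)+\tfrac12e_{r-1}(i,(j-1)_+)+K2^{-r}.$$
Iterate this $\lfloor r/2\rfloor$ times. By Hoeffding's inequality, the resulting random walk on types ends at $(0,0)$ except with probability $K2^{-cr}$. Step 1 bounds the term of type $(0,0)$. ∎

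Let $A_1^Q,A_2^Q$ be the averaging operators within $Q$.

**Lemma 7.** *If $Q$ has order $N-r$, then $\mathbb E\|A_j^Qf_Q\|^2\le K2^{-c\sqrt r}|Q|$ for $j=1,2$.*

*Proof.* By symmetry, take $j=2$. For a dyadic box $R$, put $\ell_R=A_2^Rf_R$ and $a_R=\|\ell_R\|^2/|R|\le1$. The function $\ell_R$ depends on $x$ alone. Let $\zeta_R$ be the average over $x$ of $\ell_{R_b}\ell_{R_t}$. For non-exceptional $R$,
$$a_R=\begin{cases}\frac12(a_{R_l}+a_{R_r})&\text{if the cut is vertical,}\\[2pt] \frac14(a_{R_b}+a_{R_t})+\frac12\zeta_R&\text{if the cut is horizontal.}\end{cases}$$
So each horizontal cut gains a factor $1/2$, up to the error $\zeta_R$.

Iterate for $q^2$ generations, where $q=\lfloor\sqrt{r/2}\rfloor$. We may assume $q\ge1$. For each fixed box $R$ of the orders involved, conditioning on the noise in $R_t$ and applying Lemma 6 in $R_b$ gives $\mathbb E\zeta_R^2\le K2^{-cr}$. By (5.1) and (5.4), these errors and the exceptional boxes contribute at most $Kq^42^{-cr}$ to $\mathbb Ea_Q$.

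Branches with at least $q$ horizontal cuts contribute at most $2^{-q}$. Every other branch contains $q$ successive vertical cuts. Let $z_s(R)$ be the fraction of $R$ whose first $s$ cuts are vertical. Then
$$z_{s+1}(R)=\mathbf 1\{R\text{ is cut vertically}\}\,\tfrac12\{z_s(R_l)+z_s(R_r)\}.$$
For $s\ge1$, the variable $z_s$ vanishes with probability at least $1/2$, so $(\mathbb Ez_s)^2\le\frac12\mathbb Ez_s^2$. By (S1), $\mathbb Ez_{s+1}(R)^2\le\frac34\mathbb Ez_s(R_l)^2$. Hence $\mathbb Ez_q\le(3/4)^{q/2}$, and by (5.1) the remaining branches contribute at most $q^4(3/4)^{q/2}$. ∎

We now show that no shape is preferred. For $Q$ of order at most $k_2$, let $\pi_Q(i)$ be the fraction of $Q$ covered by those descendants of order $k_2$ that have width $2^{-i}$.

**Proposition 8.** *If $Q$ has order $k_1$, then*
$$\max_i\pi_Q(i)\le KN^{-1/4}+\beta_Q,$$
*where $\beta_Q\ge0$ and $\mathbb E\beta_Q\le K\exp(-cN^{1/8})$.*

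*Proof.* **Step 1: quantiles cannot persist.** Let $F_R$ be the distribution function of $\pi_R$, and let $F_R^-(u)=\min\{i:F_R(i)\ge u\}$. Fix $u\in(0,1)$ and an order $k\le k_2$.

For $R$ of order $k-s$ and width $2^{-w}$, let $p_s(i)$ be the probability that $R$ and all its descendants in the next $s$ generations have $u$-quantile $w+i$. By (S2), this does not depend on $R$. The events are disjoint for distinct $i$, so $\sum_ip_s(i)\le1$. A vertical cut raises $w$ by one, and a horizontal cut leaves it unchanged. Hence (S1) and (S3) give
$$p_{s+1}(i)\le\min\{\tfrac12,p_s(i-1)^2\}+\min\{\tfrac12,p_s(i)^2\}.$$

First, $p_1(i)\le\frac12+(1-2^{-1/2})^2<0.6$. Therefore $\sum_ip_1(i)^2\le0.6^2+0.4^2=0.52$. It follows that
$$p_2(i)\le0.52,\qquad p_2(i-1)+p_2(i)\le0.36+0.52=0.88.$$
Thus $p_3(i)\le0.52\times0.88<0.46$. Since $2\max_ip_{s+1}(i)\le(2\max_ip_s(i))^2$, we obtain
$$\max_ip_s(i)\le0.92^{\,2^{s-3}},\qquad s\ge3.$$

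Put $\delta=N^{-1/4}$ and $s=\lceil\frac18\log_2N\rceil$. Call a box $R$ of order at most $k_2-s$ *rigid* if, for some $u\in\delta\mathbb Z\cap(0,1)$, all its descendants in the next $s$ generations share its $u$-quantile. A union bound over $u$ and $i$ gives
$$\mathbb P\{R\text{ is rigid}\}\le K\exp(-cN^{1/8}).$$

**Step 2: a martingale.** Freeze the noise and the coins. Let $R_0=Q,R_1,\dots$ be the descendants containing a uniformly chosen point of $Q$, and write $\mathrm P$ for probability over this point. Fix $i$. Each $\pi_R$ is the average of its values at the two children, so
$$Y_j=(F_{R_j}(i-1),F_{R_j}(i))$$
is a martingale in $[0,1]^2$. Its expected squared increments sum to at most $2$.

Suppose that $R_j$ is not rigid and $\pi_{R_j}(i)>3\delta$. Choose $u\in\delta\mathbb Z$ with
$$F_{R_j}(i-1)+\delta\le u\le F_{R_j}(i)-\delta.$$
Some descendant within $s$ generations has a $u$-quantile different from $i$. At that descendant the martingale has moved by at least $\delta$. The conditional expectation of $|Y_{j+s}-Y_j|^2$ is therefore at least $2^{-s}\delta^2$.

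With $b=\lfloor(k_2-k_1)/s\rfloor$, we deduce that
$$\sum_{j=0}^{b-1}\mathrm P\{\pi_{R_{js}}(i)>3\delta,\ R_{js}\text{ is not rigid}\}\le2^{s+1}\delta^{-2}.$$
Each $\pi_{R_{js}}(i)$ has mean $\pi_Q(i)$. Averaging over $j$ gives
$$\pi_Q(i)\le3\delta+\frac{2^{s+1}}{b\delta^2}+\frac1b\sum_{j=0}^{b-1}\mathrm P\{R_{js}\text{ is rigid}\}.$$
The middle term is at most $KN^{-3/8}\log N$. The last term does not depend on $i$. Call it $\beta_Q$, and bound its mean by Step 1 and (5.1). ∎

It remains to connect the penalized problem with $V$, which involves both the projection $\Pi$ and the constraint $\#f\le L$.

**Lemma 9.** *There is $\lambda\in[cL^{-1/2},KL^{-1/2}]$ such that $\mathbb EV\ge\phi_0+\lambda L-KL^{1/4}$.*

*Proof.* Divide the unit square into squares $Q$ of side $2^{-j}$, where $j=\lfloor N/4\rfloor$. Put
$$f^\circ=\sum_Qf_Q,\qquad \mathcal N=\sum_Q\#f_Q.$$
The definition of $\Phi$ gives, for $\lambda'>\lambda$,
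$$\tfrac\lambda2\#f_Q\le\Phi_{\lambda/2}(Q),\qquad \Phi_\lambda(Q)\le\Phi_{\lambda'}(Q)+\lambda'\#f_Q.\tag{5.7}$$
Take $\lambda'$ to be a large multiple of $\lambda$. Lemma 5 then yields $c\lambda^{-2}\le\mathbb E\mathcal N\le K\lambda^{-2}$ whenever $4\cdot2^{-J}\le\lambda^2\le4^{-j}$.

There are finitely many configurations, and the maximizers are almost surely unique at each $\lambda$. So $\mathbb E\mathcal N$ is continuous in $\lambda$. We can therefore choose $\lambda$ in the stated range with $\mathbb E\mathcal N=L$.

By Lemma 5,
$$\mathbb EW(f^\circ)=4^j\phi_{2j}+\lambda L\ge\phi_0+\lambda L-KL^{1/4}.$$

Next we replace $W$ by $Z$, using $I-\Pi=A_1+A_2-A_1A_2$. The noise outside $Q$ is independent of $f_Q$, so
$$\mathbb EW((I-\Pi)f_Q)=2^{-j}\,\mathbb EW\big((A_1^Q+A_2^Q-2^{-j}A_1^QA_2^Q)f_Q\big).$$
For any orthogonal projection $\Lambda$ on $L^2(Q)$, Jensen's inequality gives
$$\mathbb E|W(\Lambda f_Q)|\le\mathbb E\max_f\{W(\Lambda f)-\lambda\#f\}+\lambda\mathbb E\#f_Q\le\phi_{2j}+\lambda\mathbb E\#f_Q.$$
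Summing over $Q$, we get $|\mathbb EW(f^\circ)-\mathbb EZ(f^\circ)|\le K2^{-j}\sqrt L\le KL^{1/4}$.

Finally we impose the constraint. Keeping the best $L$ boxes shows that $Z(f^\circ)\le V\max(1,\mathcal N/L)$. By (5.7), Lemma 5 and the variance bound for $\Phi$, we have $\mathbb E(\#f_Q)^2\le K(L|Q|)^2$. So $\operatorname{Var}\mathcal N\le KL^{3/2}$ by (S1). Since $\mathbb EV^2\le KL$, the Cauchy–Schwarz inequality gives $\mathbb EZ(f^\circ)\le\mathbb EV+KL^{1/4}$. ∎

Fix this $\lambda$. For a deterministic function $h$, put
$$V(h)=\max_{\#f\le L}\{Z(f)+\langle f,h\rangle\}.$$
Let $g_h$ be the first maximizer in some fixed ordering of the configurations.

**Proposition 10.** *If $\|h\|_\infty\le L^{1/4}$, there is a random family $\mathcal P$ of disjoint dyadic boxes of order $k_1$ such that*
$$\mathbb E\Big\|g_h-\sum_{Q\in\mathcal P}f_Q\Big\|^2\le KNL^{-1/32}.$$

*Proof.* Write $g=g_h$. Then $Z(g)\ge V-2L^{1/4}$. Also $\mathbb EW(g)=\mathbb EZ(g)$, because $g$ is independent of the process $W-Z$. By Lemma 9, the deficit
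$$\Delta=\Phi((0,1]^2)-W(g)+\lambda\#g\ge0$$
satisfies $\mathbb E\Delta\le KL^{1/4}$.

Represent $g$ with $\#g$ boxes. Bisect the unit square repeatedly along uncrossed medians. Stop when a cell has order $k_1$ or is itself one of the boxes of $g$. Let $\mathcal P$ consist of the final cells of order $k_1$, and call the other final cells *large*. The local deficits
$$\Delta_Q=\Phi(Q)-W(g\mathbf 1_Q)+\lambda\#(g\mathbf 1_Q)$$
are nonnegative, and their sum over all final cells is at most $\Delta$.

A large cell $Q$ is either exceptional or has $\Delta_Q\ge c|Q|\sqrt L$. By (5.1) and (5.4), the large cells have expected total area at most $KNL^{-1/8}$.

Put $\eta=L^{-9/16}$. The cells of $\mathcal P$ with $\Delta_Q>\eta$ have expected total area at most $2^{-k_1}\mathbb E\Delta/\eta\le KL^{-1/16}$.

For the remaining cells, we show that a small deficit forces closeness to $f_Q$. Fix $Q$ of order $k_1$. Let $d_Q$ be the largest value of $\|f-f_Q\|$ over configurations $f$ in $Q$ with $W(f)-\lambda\#f\ge\Phi(Q)-\eta$.

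Let $W'$ be an independent copy of $W$, and let $0<s\le1$. Using $f_Q$ and a farthest such $f$ as candidates for the noise $W+sW'$ gives
$$\mathbb E\Phi(Q;W+sW')\ge\phi_{k_1}-\eta+s\,\mathbb Ed_Q/\sqrt{2\pi}.$$
The left side equals $\mathbb E\Phi(Q;\sqrt{1+s^2}\,W)$. The function $x\mapsto\Phi(Q;xW)$ is convex, and it equals $2\Phi_{\lambda/2}(Q)$ at $x=2$. By Lemma 5, the left side is thus at most $\phi_{k_1}+Ks^2|Q|\sqrt L$.

Since $|Q|$ is of order $L^{-7/8}$, the choice $s=L^{-3/32}$ gives $\mathbb Ed_Q\le KL^{-1/32}|Q|^{1/2}$. As $d_Q\le2|Q|^{1/2}$, we get $\mathbb Ed_Q^2\le KL^{-1/32}|Q|$. Apply (5.1) and add the three contributions. ∎

### 5.2. Proof of Theorem 1

The bounds on the mean are in Lemma 5.

For a dyadic box $H$, let $\psi_H$ be the normalized product of the Haar functions of its two sides. These functions form an orthonormal basis of the range of $\Pi$. Write $\hat f(H)=\langle f,\psi_H\rangle$. For a dyadic box $B$,
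$$\langle\mathbf 1_B,\psi_H\rangle\ne0\quad\Longrightarrow\quad B\subset H.\tag{5.8}$$
Thus $V$ is a function of finitely many of the independent standard normal variables $\xi_H=W(\psi_H)$. Almost surely $\partial V/\partial\xi_H=\hat g(H)$, where $g=g_0$.

**Step 1: a sparse approximation of $g$.** Take $\mathcal P$ from Proposition 10. Let $\mathcal R$ be the set of descendants of order $k_2$ of its members. Define
$$\tilde f_R=\sum_{H\subset R,\ \operatorname{order}(H)\le k_3}\hat f_R(H)\psi_H,\qquad \tilde g=\sum_{R\in\mathcal R}\tilde f_R.$$
Then $\|\tilde g\|\le1$.

The functions $\sum_{Q\in\mathcal P}f_Q$ and $\sum_{R\in\mathcal R}f_R$ agree outside the exceptional boxes of order at most $k_2$. Those boxes have expected total area at most $KN2^{-M}$.

By (5.8), only boxes of order above $k_3$ contribute to coefficients of order above $k_3$. Hence
$$\|f_R-\tilde f_R\|^2\le\|A_1^Rf_R\|^2+\|A_2^Rf_R\|^2+2^{-k_3}\#f_R.$$
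For fixed $R$, Lemma 7 and (5.7) bound the mean of the right side by $K2^{-c\sqrt M}|R|$. With (5.1) and Proposition 10, this gives
$$\mathbb E\|g-\tilde g\|^2\le K/N.$$

Now fix a *shape* $\tau$, meaning a pair of side lengths, with width $2^{-i}$. The boxes of shape $\tau$ tile the square. If $\langle\tilde g,\psi_H\rangle\ne0$ for one of them, then $H$ lies in some $R\in\mathcal R$ of width $2^{-i'}$, where $i-2M\le i'\le i$. By Proposition 8 and (5.1), the expected fraction of such $H$ is at most
$$(2M+1)\,\mathbb E\sum_{Q\in\mathcal P}|Q|\max_{i'}\pi_Q(i')\le\kappa,\qquad\text{where }\kappa=KN^{-1/8}.$$

**Step 2: hypercontractivity.** For a random function $f$, let $\|f\|_{p,\tau}^p$ be the average of $\mathbb E|\hat f(H)|^p$ over the boxes $H$ of shape $\tau$.

The swaps in (S4) commute with $\Pi$, preserve $\#f$, and act transitively on the boxes of each shape. Since $\Pi g$ is almost surely unique, the law of $|\hat g(H)|$ depends only on the shape of $H$.

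Let $\mathsf P_t$ be the Ornstein–Uhlenbeck semigroup, and put $p=1+e^{-2t}$. By (A.2) and Hölder's inequality, for $H$ of shape $\tau$,
$$\|\mathsf P_t\hat g(H)\|_{L^2(\mathbb P)}\le\|g\|_{p,\tau}\le\|g-\tilde g\|_{2,\tau}+\kappa^{1/p-1/2}\|\tilde g\|_{2,\tau}.$$
Square this and sum over all $H$. Since $2/p-1=\tanh t$, Bessel's inequality gives
$$\sum_H\mathbb E\,(\mathsf P_t\hat g(H))^2\le K/N+2\kappa^{\tanh t}.$$
By (A.1),
$$\operatorname{Var}V\le\frac KN+4\int_0^\infty e^{-2t}\kappa^{\tanh t}\,dt\le\frac K{\log N}.$$
This proves (2.1).

**Step 3: anti-concentration.** We use a standard rescaling argument. Choose $k_4$ with $K_0LN\le2^{k_4}<2K_0LN$, where $K_0$ is a large constant. The number $D$ of dyadic boxes of order at most $k_4$ lies between $L$ and $KLN^2$. Write the vector of the corresponding $\xi_H$ in polar coordinates, with radius $\chi$. The density of $\chi$ is bounded by one.

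Condition on the direction of this vector and on all other $\xi_H$. Then $V=v(\chi)$ for a convex function $v$. By (5.8), only boxes of order above $k_4$ contribute to $v(0)$. The usual bound for Gaussian maxima gives
$$\mathbb Ev(0)\le KL\sum_{j>k_4}\sqrt{j2^{-j}}\le\tfrac12\mathbb EV,$$
provided $K_0$ is large enough.

Both $V$ and $v(0)$ have variance at most one. So with probability at least $1-K/L$, the radius $\chi$ belongs to
$$\{x\in(0,2\sqrt D\,]:\ v(x)-v(0)\ge\mathbb EV/4\}.$$
By convexity, $v$ increases on this set at rate at least $\mathbb EV/(8\sqrt D)\ge c/N$. The part of the set where $|v(x)-t|\le\varepsilon$ therefore has length at most $KN\varepsilon$. This proves (2.2). ∎

### 5.3. Proof of Theorem 2

We construct a coupling that also covers the alternatives. Assume without loss of generality that the margins are uniform. Let the density be $1+n^{-1/2}h_n$, with $\|h_n\|_\infty\le L_n^{1/4}$. Put
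$$G_n(u,v)=\int_0^u\!\!\int_0^vh_n,\qquad \delta_n=n^{-9/40}.$$
Note that $G_n(u,1)=G_n(1,v)=0$. Write $W(u,v)$ and $Z(u,v)$ for the values of the two processes on $(0,u]\times(0,v]$.

Couple each observation with a uniform one so that they differ with probability at most $L_n^{1/4}n^{-1/2}$. The differences of their quadrant indicators form a VC-type class, whose envelope is the indicator of disagreement. By (A.4), the two centered empirical processes differ uniformly by $O_p(L_n^{1/8}n^{-1/4})=O_p(\delta_n)$.

Let $\mathbb H_n$ be the empirical distribution function, with margins $\mathbb F_{n,1},\mathbb F_{n,2}$. By (A.3) we can arrange that, uniformly in $(u,v)$,
$$\sqrt n\{\mathbb H_n(u,v)-uv\}=W(u,v)-uvW(1,1)+G_n(u,v)+O_p(\delta_n).$$
Expanding the product of the margins gives
$$\sqrt n\{\mathbb H_n(u,v)-\mathbb F_{n,1}(u)\mathbb F_{n,2}(v)\}=Z(u,v)+G_n(u,v)+O_p(\delta_n).$$

Evaluate this at the empirical quantiles $(\mathbb F_{n,1}^-(u),\mathbb F_{n,2}^-(v))$. The left side becomes $\mathbb Z_n(u,v)+O(n^{-1/2})$. The arguments move uniformly by $O_p(n^{-1/2})$. The Brownian sheet has modulus of continuity of order $\sqrt{x\log(1/x)}$, and $G_n$ is Lipschitz with constant $O(L_n^{1/4})$. Hence
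$$\sup_{u,v}|\mathbb Z_n-Z-G_n|=O_p(\delta_n).\tag{5.9}$$
A configuration with $\#f\le L_n$ involves at most $4L_n$ corners. Therefore
$$\mathbb D_n=V(h_n)+O_p(L_n\delta_n)=V(h_n)+O_p(L_n^{-1/8}).\tag{5.10}$$
Take $h_n=0$ and apply (2.1) and (2.2). ∎

### 5.4. Proof of Corollary 3

The statistic $\mathbb D_n$ is a 1-Lipschitz functional of the process in Theorem 1 of FRW, which is stated in Appendix A. Compose it with $x\mapsto\min(1,|x-\mu_n|)$. That theorem and Theorem 2 then give
$$\mathbb E^*\min(1,|\mathbb D_n^*-\mu_n|)\to0\quad\text{in probability}.$$
So $t_n^*-\mu_n\to0$ in probability, and hence $\mathbb D_n-t_n^*\to0$ in probability. ∎

### 5.5. Proof of Theorem 4

Let $\|h\|_\infty\le L^{1/4}$. Comparing the two maximizers gives
$$\langle g_0,h\rangle\le V(h)-V\le\langle g_h,h\rangle.$$
Let $g$ be either $g_0$ or $g_h$, and take its family $\mathcal P$ from Proposition 10. By Lemma 6 with $r=\lfloor N/8\rfloor$, and by (5.1),
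$$\mathbb E|\langle g,h\rangle|\le\|h\|_\infty\,\mathbb E\Big\|g-\sum_{Q\in\mathcal P}f_Q\Big\|+\mathbb E\sum_{Q\in\mathcal P}|\langle f_Q,h\rangle|\le K\|h\|_\infty L^{-2a}$$
for some universal $a\in(0,1/8]$.

If $\|h_n\|_\infty\le L_n^a$, then (5.10) gives $\mathbb D_n=V+O_p(L_n^{-a})$, both under $\mathbb P_n$ and under $\mathrm H_0$. Apply (2.2) with $\varepsilon=L_n^{-a/2}$. In both cases, the distribution function of $\mathbb D_n$ is uniformly within $o(1)$ of that of $V$. ∎

## Appendix A

We use the following known results.

**Gaussian inequalities** (see Chatterjee, 2014). For a Lipschitz function $F$ of a standard Gaussian vector,
$$\operatorname{Var}F=2\int_0^\infty e^{-2t}\sum_i\mathbb E(\mathsf P_t\partial_iF)^2\,dt.\tag{A.1}$$
This implies the Poincaré inequality $\operatorname{Var}F\le\mathbb E|\nabla F|^2$. Nelson's hypercontractive inequality states that, for any square-integrable $F$,
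$$\|\mathsf P_tF\|_{L^2}\le\|F\|_{L^p},\qquad p=1+e^{-2t}.\tag{A.2}$$

**Strong approximation** (Tusnády, 1977). The empirical process $\alpha_n$ of $n$ uniform points in the square can be coupled with $W$ so that
$$\sup_{u,v}|\alpha_n(u,v)-W(u,v)+uvW(1,1)|=O_p(n^{-1/2}\log^2n).\tag{A.3}$$

**Maximal inequality** (van der Vaart and Wellner, 1996, Theorem 2.14.1). For a measurable VC-type class with envelope $F$, the centered empirical process satisfies
$$\mathbb E\sup_f|\alpha_n(f)|\le K\|F\|_{L^2},\tag{A.4}$$
where the constant depends only on the VC characteristics.

**Bootstrap consistency** (FRW, Theorem 1, applied to the independence copula). Let $L_n$ be of order $(\log n)^\gamma$, $0<\gamma<1$. Index $\mathbb Z_n$ and its bootstrap version $\mathbb Z_n^*$ by the signed sums of indicators of $L_n$ disjoint boxes. Then
$$\mathbb E\sup_\varphi|\mathbb E\varphi(\mathbb Z_n)-\mathbb E^*\varphi(\mathbb Z_n^*)|\to0.$$
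The supremum is over functionals $\varphi$ that are bounded by one and 1-Lipschitz for the supremum norm.

## Appendix B

To compute $\mathbb D_n$, let $D(Q,j)$ be the best total obtained with at most $j$ boxes inside $Q$. Set $D(Q,0)=0$. For $j\ge1$ and $Q$ of order $J$, set $D(Q,j)=|\mathbb Z_n(Q)|$. For larger boxes, the argument for (5.2) shows that $D(Q,j)$ is the largest of
$$|\mathbb Z_n(Q)|,\qquad \max_{0\le i\le j}\{D(Q_l,i)+D(Q_r,j-i)\},\qquad \max_{0\le i\le j}\{D(Q_b,i)+D(Q_t,j-i)\}.$$
There are $O(n\log n)$ boxes. So $\mathbb D_n=D((0,1]^2,L_n)$ is obtained exactly in $O(L_n^2\,n\log n)$ operations.
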